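# How Much Can Top-k Buy? Nearly Tight Bounds for Support Recovery in the Shuffle Model with Dummy Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SS-Topk protocol of Liu et al., each user reports her $k$ largest coordinates and a shuffler hides them among dummies. We determine how far this design can be improved when the task is to find the relevant coordinates. Each of $d$ independent coordinates is relevant with probability $s/d$, and relevant and irrelevant values follow two arbitrary known distributions. Let $m$ be the mean squared error of one user's Bayes estimate of the relevant set, $D$ the expected distance between two users' estimates, and $N=m/D$.

We consider protocols that use data-independent dummies, remain $(\epsilon,\delta)$-private for any number of reporting users, and hear from each user once. For $\epsilon\le1$ and $\delta\le\epsilon/N$, every such protocol needs $\Omega(N/\epsilon)$ users. For $N\le d/\epsilon$, this is tight up to powers of $\log(d/\delta)$. A Top-$k$ protocol attains the bound when $m\gtrsim s/\log d$. Otherwise a bundling protocol attains it, using up to exponentially many dummies. Under pure local privacy the optimum is $\tilde\Theta((s+N^2)/\epsilon^2)$, even with full interaction. For Gaussian updates we obtain the exact exponent of $d$, which passes through five phases.

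## 1 Introduction

The shuffle model aims to give federated learning the accuracy of a trusted curator without the trust. The FLAME framework [1] pursues this aim when the dimension exceeds the number of users. Its best protocol, SS-Topk, combines Top-$k$ selection with dummy padding. In experiments it even outperforms the curator baseline DP-FL, which clips the updates and adds Gaussian noise.

It is not known how large this gain can be, or whether another encoding would do better. When signals are weak, robust shuffle protocols need about $\sqrt d$ users to find a relevant coordinate [2]. When each user can identify relevant coordinates by herself, voting removes the polynomial dependence on $d$ [3]. Top-$k$ selection is meant for the range in between, where a user's largest coordinates are informative but mostly wrong.

We settle this range for updates with independent coordinates, making the following contributions.

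- **A lower bound for every pair of distributions.** A private padded protocol in which each user reports once needs $\Omega(\min\{N/\epsilon,1/\delta\})$ users for $\epsilon\le 1$ (Theorem 2). The numbers of messages, dummies and rounds are unrestricted. The proof rests on an exact fingerprinting identity for a parameter that takes only two values.
- **Matching protocols.** For $N\le d/\epsilon$, Top-$k$ selection attains $\tilde O(N/\epsilon)$ unless one user can already recover almost all relevant coordinates (Theorem 3). An inefficient protocol attains it in the remaining case (Theorem 4).
- **The value of the shuffler.** Under pure local privacy the optimum is $\tilde\Theta((s+N^2)/\epsilon^2)$, and non-interactive Top-$k$ selection attains it (Theorem 5).
- **A Gaussian phase diagram.** For signals of size $\sqrt{2r\ln d}$ we find the optimal exponent (Theorem 6). It is always below that of one-round DP-FL. It equals that of the best curator only from the threshold at which a single user can recover the whole support.

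## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $L=\ln(d/\delta)$. The letter $C$ denotes a sufficiently large absolute constant.

### The Curator and Local Models

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability the other gives it, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if replacing one user's vector yields $(\epsilon,\delta)$-close outputs. Privacy is always required for all inputs.

In a *local protocol*, users write discrete messages on a public board, in any order and any finite number of times. It is $\epsilon$-LDP if the transcript is $(\epsilon,0)$-DP.

### The Shuffle Model with Padding

**Definition 1 (Padded protocol).** Each user applies a randomizer $\mathcal R$ that outputs a multiset of messages. The shuffler draws a multiset $W$ of dummies independently of the data. The analyzer sees the histogram $W+\sum_i\mathcal R(x_i)$. The protocol is *$(\epsilon,\delta)$-private* if $W+\sum_{i\le t}\mathcal R(x_i)$ is $(\epsilon,\delta)$-DP for every $t$.

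We also allow several such rounds on disjoint batches of users. The randomizer and the law of $W$ may then depend on the outputs of earlier rounds.

Our lower bound uses only the following weak form of pan-privacy [6].

**Definition 2 (Internal privacy).** An algorithm starts from a data-independent state $Z_0$, computes $Z_t$ from $Z_{t-1}$, $x_t$ and fresh coins, and computes its output from $Z_n$. It is *$(\epsilon,\delta)$-internally private* if, for all $t$ and all $x_1,\dots,x_{t-1}$, any two values of $x_t$ give $(\epsilon,\delta)$-close laws of $Z_t$.

A private padded protocol is internally private: let $Z_t$ consist of the transcript of earlier rounds and the current partial histogram.

### Composition and Padding Properties

The composition of $t$ mechanisms that are $(\epsilon_0,\delta_0)$-DP is $(\epsilon_0\sqrt{2t\ln(1/\delta')}+t\epsilon_0(e^{\epsilon_0}-1),\ t\delta_0+\delta')$-DP [8]. We combine this with truncated geometric padding [9].

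**Lemma 1.** Suppose that replacing one user changes at most $2\kappa$ counts of a histogram, each by at most one, where $\kappa\le d$. There is $H=O(\sqrt\kappa L^{3/2}/\epsilon)$ such that adding independent, suitably distributed numbers in $\{0,\dots,2H\}$ to the counts is $(\epsilon,\delta)$-DP for any number of users.

*Proof.* Let $\epsilon_0=\epsilon/(4\sqrt{\kappa\ln(2/\delta)})$ and $H=\lceil\ln(4\kappa/\delta)/\epsilon_0\rceil$. Add $i$ with probability proportional to $e^{-\epsilon_0|i-H|}$. Each endpoint has mass at most $\delta/(4\kappa)$, so each count is $(\epsilon_0,\delta/(4\kappa))$-DP. Composing $2\kappa$ counts with $\delta'=\delta/2$ gives privacy loss at most $\epsilon/2+4\kappa\epsilon_0^2\le\epsilon$. ∎

## 3 Support Recovery Framework

**Updates.** Let $d\ge8$, $1\le s\le d/2$ and $\pi=s/d$. Let $P_0\ne P_1$ be known distributions that are not mutually singular. The relevance vector $\theta\in\{0,1\}^d$ has independent $\mathrm{Ber}(\pi)$ entries. Given $\theta$, the users' vectors are independent draws from $P_\theta=\bigotimes_jP_{\theta_j}$.

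**Utility.** The *advantage* of an output $\hat\theta\in\{0,1\}^d$ is

$$J=\frac1d\sum_jJ_j,\qquad J_j=\Pr[\hat\theta_j=1\mid\theta_j=1]-\Pr[\hat\theta_j=1\mid\theta_j=0].$$

Our lower bounds assume only $J\ge1/3$. Our protocols achieve *exact recovery*, meaning $\Pr[\hat\theta=\theta]\ge0.9$. This is the stronger requirement. Indeed, $\mathbb E\|\theta\|_1^2\le2s^2$, so exact recovery and Cauchy–Schwarz give

$$1-J=\frac{\mathbb E[\text{false negatives}]}{s}+\frac{\mathbb E[\text{false positives}]}{d-s}\le\sqrt{0.2}+0.2<\frac23 .$$

**Error and Disagreement.** Let $P=(1-\pi)P_0+\pi P_1$ and $\eta=\pi\,dP_1/dP$. Thus $\eta(x_j)$ is the posterior probability of $\theta_j=1$ given one value $x_j$. We apply $\eta$ to vectors coordinatewise. For the vectors $x,x'$ of two users, define

$$m=\mathbb E\|\eta(x)-\theta\|_2^2,\qquad D=\mathbb E\|\eta(x)-\eta(x')\|_2,\qquad N=\frac mD .$$

Our assumptions make $m$ and $D$ positive.

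**Theorem 1.** Suppose $\delta\le\epsilon/N$. Every $(\epsilon,\delta)$-private padded protocol with $J\ge1/3$ has at least $N/(18\epsilon)$ users. If $N\le d/\epsilon$, a one-round private padded protocol achieves exact recovery with $O(NL^3/\epsilon)$ users. If moreover $m\ge s/(16\ln(20d))$, it can be taken to be a Top-$k$ protocol.

We prove the three claims in Sections 4–6, using the notation

$$v=\int\eta(1-\eta)\,dP=\frac md,\qquad \xi(x)=\eta(x)-\mathbb E[\eta(x)\mid\theta],\qquad\zeta=\eta(x)-\eta(x').$$

**Lemma 2.** We have $\mathbb E\|\xi\|_1\le4m$ and $N\ge\max\{1/4,\sqrt{m/2}\}$. For every $\theta$ and $u\in\mathbb R^d$,

$$\mathbb E\big[|\langle\xi,u\rangle|\,\big|\,\theta\big]\le\mathbb E\Big[\big(\textstyle\sum_ju_j^2\zeta_j^2\big)^{1/2}\,\Big|\,\theta\Big].\tag{1}$$

*Proof.* Since $\mathbb E|\eta(x_j)-\theta_j|=2v$, we have $\mathbb E\|\zeta\|_1\le4m$. This bounds $D$, and by Jensen's inequality it bounds $\mathbb E\|\xi\|_1$. Also $D^2\le2\mathbb E\|\xi\|_2^2\le2m$.

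For (1), Jensen's inequality lets us replace $\xi$ by $\zeta$. Given $\theta$, the $\zeta_j$ are independent and symmetric, so we may multiply them by independent random signs. Cauchy–Schwarz over the signs gives (1). ∎

**Scope of the Model.** Consider SS-Topk with each coordinate shuffled separately and filled with blanket values up to size $n_p\ge2n$. Its output has the same law as in the following padded protocol. Each user sends a blanket value on every coordinate outside her top $k$, and the shuffler adds $n_p-n$ more per coordinate. After $t$ users, the histogram is that of SS-Topk with padding size $n_p-n+t\ge n_p/2$.

In robust shuffle protocols [7], the users generate the noise, and privacy holds once $n_0$ of them take part. Our lower bound applies if such a protocol stays accurate when its first $n_0$ users hold pure noise from $P_0^d$, since their messages then serve as dummies.

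We do not cover protocols that reuse a user's data in several shuffled rounds, or shufflers that act arbitrarily on indexes they can read.

## 4 Lower Bound by a Common Midpoint

**Intuition.** To report $\theta_j$, the algorithm must react when column $j$ of the data changes from $P_0$ to $P_1$. As in [2], we make this change one user at a time. A private state cannot react strongly to many coordinates of one user at once.

**Challenge.** The change can be charged to the roughly $d$ irrelevant coordinates or to the roughly $s$ relevant ones. The first choice is costly where $dP_1/dP_0$ is large, and the second where it is small. Curator-model arguments do not help, because a curator may need very few users (Section 8). We therefore move both $P_0$ and $P_1$ to a third distribution.

**The Midpoint.** Define the probability distribution $dM=\eta(1-\eta)\,dP/v$. It favours the values that leave a user most uncertain. Its densities are

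$$\frac{dM}{dP_1}=\frac{\pi(1-\eta)}v,\qquad\frac{dM}{dP_0}=\frac{(1-\pi)\eta}v .$$

Each is affine in $\eta$ and has mean one. Writing $\pi_1=\pi$ and $\pi_0=1-\pi$, we get

$$1-\frac{dM}{dP_b}(x_j)=(2b-1)\,\frac{\pi_b}{v}\,\xi_j(x)\qquad\text{when }\theta_j=b.\tag{2}$$

Let $P_\theta^j$ be $P_\theta$ with its $j$-th factor replaced by $M$. It does not depend on $\theta_j$.

**Lemma 3 (Fingerprinting identity).** For any algorithm with states as in Definition 2, private or not, there are maps $\varphi_t(z,\theta)\in[0,1]^d$ such that

$$mJ=\sum_{t=1}^n\mathbb E\big\langle\xi(x_t),\varphi_t(Z_t,\theta)\big\rangle .$$

*Proof.* Let $\varphi_{t,j}(z,\theta)$ be the probability that $\hat\theta_j=1$ when the algorithm continues from $Z_t=z$ and all later users draw from $P_\theta^j$. Fix $j$ and put $\psi_t(\theta)=\mathbb E[\varphi_{t,j}(Z_t,\theta)\mid\theta]$.

Then $\psi_n(\theta)=\Pr[\hat\theta_j=1\mid\theta]$, while $\psi_0$ does not depend on $\theta_j$. The entries of $\theta$ are independent, so

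$$J_j=\mathbb E[\psi_n-\psi_0\mid\theta_j=1]-\mathbb E[\psi_n-\psi_0\mid\theta_j=0].$$

The experiments defining $\psi_t$ and $\psi_{t-1}$ differ only in the law of $x_{t,j}$. Hence

$$\psi_t-\psi_{t-1}=\mathbb E\Big[\Big(1-\frac{dM}{dP_{\theta_j}}(x_{t,j})\Big)\varphi_{t,j}(Z_t,\theta)\,\Big|\,\theta\Big].$$

Substitute (2). The signs cancel, and the factors $\pi_b$ remove the conditioning on $\theta_j$. This gives $vJ_j=\sum_t\mathbb E[\xi_j(x_t)\varphi_{t,j}(Z_t,\theta)]$. Now sum over $j$. ∎

**Theorem 2.** Every $(\epsilon,\delta)$-internally private algorithm satisfies

$$J\le n\Big(\frac{e^\epsilon-1}{N}+4\delta\Big).$$

In particular, $J\ge1/3$ requires $n\ge\min\{N/(12\epsilon),\,1/(24\delta)\}$.

*Proof.* Fix $t$, $\theta$ and an arbitrary vector $x^\circ$. Let $K_x$ be the law of $Z_t$ given $\theta$ and $x_t=x$. Given $\theta$, the earlier users are independent of $x_t$, so $K_x$ and $K_{x^\circ}$ are $(\epsilon,\delta)$-close. Applying this to the positive and negative parts of a bounded function $F$ gives

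$$\int F\,dK_x\le\int F\,dK_{x^\circ}+(e^\epsilon-1)\int|F|\,dK_{x^\circ}+\delta(\sup F_++\sup F_-).$$

Take $F(z)=\langle\xi(x),\varphi_t(z,\theta)\rangle$ and average over $x\sim P_\theta$.

- The first term vanishes, because $\xi$ has mean zero given $\theta$.
- By (1), the second is at most $(e^\epsilon-1)\,\mathbb E[\|\zeta\|_2\mid\theta]$.
- Since $\varphi_t\in[0,1]^d$, the third is at most $\delta\,\mathbb E[\|\xi\|_1\mid\theta]$.

After averaging over $\theta$, each summand in Lemma 3 is at most $(e^\epsilon-1)D+4\delta m$. Divide by $m$. The last claim follows from $e^\epsilon-1\le2\epsilon$. ∎

For $\delta\le\epsilon/N$ we obtain $J\le6n\epsilon/N$, which is the lower bound of Theorem 1.

## 5 Optimality of Top-k (Pad-Topk)

**Intuition.** Suppose that users report the coordinates whose values lie in a set $A$. Each reports about $dP(A)$ of them, and the padding noise scales with the square root of this number. A relevant coordinate differs from an irrelevant one by $\Delta(A)=|P_1(A)-P_0(A)|$ reports per user. This suggests the cost

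$$c(A)=\frac{\sqrt{1+dP(A)}}{\Delta(A)} .$$

We show that Top-$k$ selection achieves this cost for every $A$, and then compare the best $A$ with $N$.

**Pad-Topk Protocol.** Fix $A$ with $\Delta(A)>0$. Set $\gamma=\Delta(A)/4$ and $\kappa=\min\{\lceil40dP(A)\rceil,\lfloor d/2\rfloor\}$. Let $k=\kappa$ if $P_1(A)>P_0(A)$, and $k=d-\kappa$ otherwise.

1. Each user sends the $k$ indexes with the largest $\eta(x_j)$ as separate messages, breaking ties uniformly.
2. The shuffler pads every index as in Lemma 1.
3. If the largest and smallest counts differ by less than $n\gamma/2$, the analyzer outputs $\hat\theta=0$. Otherwise it selects the indexes whose counts exceed the average of these two.

Two $k$-sets differ in at most $2\kappa$ places, so the protocol is private. The shuffler need not read the indexes, so they can be encrypted for the analyzer. Unlike SS-Topk, the protocol adds no local noise and gives no protection if the two servers collude.

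**Utility Analysis.** Call $\theta$ *typical* if it is not all ones and $\sum_jP_{\theta_j}(A)\le20dP(A)$. By Markov's inequality this has probability at least $0.95-2^{-d}\ge0.94$. Given $\theta$, let $p_b$ be the probability that a user sends a particular index $j$ with $\theta_j=b$.

**Lemma 4.** If $\theta\ne0$ is typical, then $p_1-p_0\ge\gamma$.

*Proof.* We first show that Top-$k$ maximizes $p_1-p_0$ among rules that select $k$ indexes and treat coordinates symmetrically. Let $i=\|\theta\|_1$. For such rules $ip_1+(d-i)p_0=k$, so it suffices to maximize $ip_1$, the expected number of relevant indexes selected. By symmetry we may take $\theta$ uniform among vectors of weight $i$. Its posterior is then proportional to $\prod_j\eta(x_j)^{\theta_j}(1-\eta(x_j))^{1-\theta_j}$. The posterior probabilities of $\theta_j=1$ and $\theta_{j'}=1$ therefore differ by a nonnegative multiple of $\eta(x_j)-\eta(x_{j'})$. So Top-$k$ is optimal.

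It remains to exhibit one good rule. Select $\kappa$ indexes, preferring those with values in $A$ and breaking ties uniformly. Fix a relevant $j$ and an irrelevant $j'$, and let $U$ count the other coordinates with values in $A$. If both or neither of $x_j,x_{j'}$ lie in $A$, the two are selected equally often. If exactly one does, its selection probability exceeds the other's by

$$h(U)=\begin{cases}1-\dfrac{\kappa-U-1}{d-U-1}\ \ge\dfrac12,&U<\kappa,\\[2mm]\dfrac{\kappa}{U+1},&U\ge\kappa.\end{cases}$$

Thus the gap of this rule is $(P_1(A)-P_0(A))\,\mathbb Eh(U)$.

If $\kappa=\lfloor d/2\rfloor$, then $h\ge1/2$ always. Otherwise $\kappa\ge2\mathbb EU$, so $\Pr[U<\kappa]\ge1/2$. In both cases $\mathbb Eh(U)\ge1/4$. If $P_1(A)<P_0(A)$, select the complement instead, which reverses the sign of the gap. ∎

**Theorem 3.** Pad-Topk achieves exact recovery when

$$n\ge C\Big(\frac{c(A)L^{3/2}}{\epsilon}+\frac{c(A)^2\ln d}{d}\Big).$$

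*Proof.* Fix a typical $\theta$. Put $g=p_1-p_0$ if $\theta\ne0$ and $g=\gamma$ otherwise, so that $g\ge\gamma$. Every selection probability $p$ is within $g$ of $k/d$, and so $p(1-p)\le\kappa/d+g$.

By Bernstein's inequality, an unpadded count deviates from its mean by more than $ng/20$ with probability at most

$$2\exp\Big(-\Omega\Big(\frac{ng^2}{\kappa/d+g}\Big)\Big).$$

Since $\sqrt\kappa/\gamma=O(c(A))$, our choice of $n$ makes this at most $1/(100d)$ and also gives $H\le ng/20$. So with probability at least $0.99$, every padded count is within $ng/10$ of $H+np_{\theta_j}$.

If $\theta=0$, the counts then span at most $n\gamma/5$. Otherwise they span at least $0.8ng$, and the midpoint of their range separates the two groups. ∎

**Choosing $k$.** Let $V=d\pi(1-\pi)$, which lies in $[s/2,s]$.

**Lemma 5.** There is a set $A$ with $c(A)=O(N\sqrt{\ln d})$ if $m\ge V/2$, and with $c(A)=O(\sqrt{s\ln d})$ if $m<V/2$.

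*Proof.* Put $w=\eta-\pi$ and $D_0=\mathbb E\|w(x)\|_2$. Unconditionally, the coordinates of $x$ are independent with law $P$. Since $\int_Aw\,dP=\pi(1-\pi)(P_1(A)-P_0(A))$,

$$\Gamma:=\sup_A\frac{|\int_Aw\,dP|}{\sqrt{1+dP(A)}}=\frac{V}{d\,\inf_Ac(A)} .$$

Let $Y$ be the positive or the negative part of $w$, and let $\tau=\inf\{t\ge0:P(Y>t)\le1/d\}$. The set $\{Y>\tau\}$ shows that $\mathbb E[Y;Y>\tau]\le\sqrt2\,\Gamma$.

For $0<t<\tau$, the probability $p=P(Y>t)$ exceeds $1/d$, and so $tp\le\Gamma\sqrt{2dp}$. With $t_0=\Gamma\sqrt{2d}$, this gives $p\le t_0^2/t^2$ and $\tau\le t_0\sqrt d$. Therefore

$$\mathbb E\min(Y,\tau)^2=\int_0^\tau2t\,P(Y>t)\,dt\le t_0^2(1+\ln d).$$

Bounding the truncated part in $\ell_2$ and the rest in $\ell_1$,

$$\mathbb E\|Y(x)\|_2\le t_0\sqrt{d(1+\ln d)}+\sqrt2\,d\Gamma.$$

Adding the two parts of $w$ gives $D_0\le4\sqrt2\,d\Gamma\sqrt{1+\ln d}$. Hence some $A$ has $c(A)\le6\sqrt{1+\ln d}\;V/D_0$.

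If $m\ge V/2$, then $D\le2D_0$ gives $V/D_0\le4N$.

Otherwise let $\mu=\mathbb E\|w\|_2^2=V-m$, so that $\mu>V/2\ge1/4$. Independence and $|w|\le1$ give $\mathbb E\|w\|_2^4\le\mu^2+\mu\le5\mu^2$. By Hölder's inequality, $D_0\ge\mu^{3/2}/\sqrt{5\mu^2}\ge\sqrt{V/10}$. Thus $V/D_0\le\sqrt{10s}$. ∎

If $m\ge s/(16\ln(20d))$, Lemma 2 gives $\sqrt s=O(N\sqrt{\ln d})$. Then $c(A)=O(N\ln d)$ in both cases, and Theorem 3 yields the Top-$k$ claim of Theorem 1.

## 6 Beyond Top-k (Pad-Bundle)

**Intuition.** When $m\ll s$, Lemma 5 stops at $\sqrt s$, although the lower bound may be much smaller. In this case users agree on long stretches of $\theta$. Sending each stretch as one message makes the sensitivity depend on the number of mistakes rather than on $s$.

**Pad-Bundle Protocol.** Assume $m\le s/(16\ln(20d))$. Then $B=\lceil128m\rceil$ is at most $d$. Split $[d]$ into $B$ blocks of size at most $2d/B$.

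1. Each user guesses $\theta_j=1$ exactly when $\eta(x_j)>1/2$. For every block she sends one message containing its name and her guesses on it.
2. The shuffler pads every possible message as in Lemma 1, with $\kappa=B$.
3. For every block, the analyzer outputs the most frequent string.

Privacy follows from Lemma 1. The number of dummies is exponential in the block size, so the protocol serves only to identify the optimal number of users.

**Theorem 4.** If $m\le s/(16\ln(20d))$, Pad-Bundle achieves exact recovery when $n\ge C\sqrt{1+m}\,L^{3/2}/\epsilon$.

*Proof.* Let $e_b$ be the probability of a wrong guess when $\theta_j=b$. Then

$$se_1+(d-s)e_0=d\int\min(\eta,1-\eta)\,dP\le2m,$$

so $e_1\le2m/s$ and $e_0\le4m/d$.

A binomial variable $X$ satisfies $\Pr[X\ge2\mathbb EX+t]\le e^{-t}$. Hence, with probability at least $0.95$, every block contains at most $4s/B+\ln(20d)$ relevant coordinates. For such $\theta$, the expected number of mistakes that a user makes in any given block is at most

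$$\frac{8m}B+\frac{2m\ln(20d)}s+\frac{8m}B\le\frac14 .$$

By Hoeffding's inequality, with probability at least $0.99$ every block is reported correctly by at least $2n/3$ users. Each wrong string then has padded count at most $n/3+2H<2n/3$. ∎

Lemma 2 gives $\sqrt{1+m}=O(N)$, which completes the proof of Theorem 1.

## 7 Removing the Shuffler

The same midpoint determines the cost of local privacy.

**Theorem 5.** Every $\epsilon$-LDP protocol with $J\ge1/3$, including fully interactive ones, has $\Omega((s+N^2)/\epsilon^2)$ users. A non-interactive Top-$k$ protocol achieves exact recovery with $O(c(A)^2\ln d/\epsilon^2)$ users. For the best $A$ this is $O((s+N^2)\ln^2d/\epsilon^2)$.

*Proof of the upper bound.* Let $T$ be the user's Top-$k$ set if $k=\kappa$, and its complement otherwise. She draws uniform signs $\omega\in\{\pm1\}^d$ and computes the sign of $\sum_{j\in T}\omega_j$, using a fair coin at zero. She flips it with probability $1/(1+e^\epsilon)$ and sends the result $z$ together with $\omega$.

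This is $\epsilon$-LDP. By Khintchine's inequality, $\mathbb E[z\omega_j\mid T]=\lambda\mathbf 1\{j\in T\}$ for a known $\lambda=\Omega(\epsilon/\sqrt\kappa)$. By Hoeffding's inequality, $O(\kappa\ln d/(\epsilon\gamma)^2)$ users estimate all selection probabilities within $\gamma/10$ with probability $0.99$. Apply step 3 of Pad-Topk to the estimated counts, and use Lemmas 4 and 5.

*Proof of the lower bound.* Let $Q^\circ$ be the law of the transcript when all users hold a fixed vector $x^\circ$. Each message depends only on the board and on its writer's data and coins. So on general inputs the transcript has density $\prod_tf_t(y,x_t)$ with respect to $Q^\circ$, where $f_t(y,x^\circ)=1$. Privacy gives $e^{-\epsilon}\le f_t\le e^\epsilon$.

Let $F_t(y)$ and $F_t^j(y)$ be the means of $f_t(y,\cdot)$ under $P_\theta$ and $P_\theta^j$. The corresponding transcript laws $Q_\theta$ and $Q_\theta^j$ have densities $\prod_tF_t$ and $\prod_tF_t^j$.

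*The term $s$.* We have $\mathrm{KL}(Q_\theta\|Q^\circ)=\sum_t\mathbb E_{Q_\theta}\ln F_t$. The $t$-th summand is the divergence caused by fixing only user $t$ to $x^\circ$, so it is at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. For the transcript $Y$, independence of the $\theta_j$ and Pinsker's inequality give

$$2n\epsilon^2\ge I(\theta;Y)\ge\sum_jI(\theta_j;Y)\ge2\pi(1-\pi)\sum_jJ_j^2\ge sJ^2 .$$

*The term $N^2$.* Put $\rho_{tj}=F_t^j/F_t-1\ge e^{-2}-1$. It has mean zero under $Q_\theta$, because $(1+\rho_{tj})Q_\theta$ is the transcript law when only user $t$ draws from $P_\theta^j$. Hence

$$\mathrm{KL}(Q_\theta\|Q_\theta^j)=-\sum_t\mathbb E\ln(1+\rho_{tj})\le C\sum_t\mathbb E\rho_{tj}^2 .$$

Let $S_b=\{j:\theta_j=b\}$. For $j\in S_b$, equation (2) gives

$$|\rho_{tj}|\le \frac{e\,\pi_b}{v}\,\big|\mathbb E_{P_\theta}[\xi_j(f_t-1)]\big|.$$

Let $G(i)$ be the expected Euclidean norm of $i$ independent copies of $\zeta_j$ given $\theta_j=b$. Put $g(i)=G(i)/\sqrt i$ and $g(0)=0$. For $u$ supported on $S_b$, the right side of (1) is concave and symmetric in the $u_j^2$. Its maximum over unit vectors is therefore $g(|S_b|)$. This description as a maximum also shows that $g$ is nondecreasing. Since $|f_t-1|\le2\epsilon$, duality in $\ell_2$ yields

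$$\sum_{j\in S_b}\rho_{tj}^2\le C\,\frac{\epsilon^2\pi_b^2}{v^2}\,g(|S_b|)^2.\tag{3}$$

Let $i_0=\lfloor d\pi_b\rfloor\ge d\pi_b/2$. Since $G$ is subadditive and $g$ is nondecreasing, $g(i)^2\le\lceil i/i_0\rceil\,g(i_0)^2$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $D\ge G(i_0)/2$. Together these give

$$\mathbb E\,g(|S_b|)^2\le3g(i_0)^2\le\frac{24D^2}{d\pi_b}.\tag{4}$$

Finally, $Q_\theta^j$ does not depend on $\theta_j$. Thus $J\le T_0+T_1$, where

$$T_b=\frac1d\sum_j\mathbb E\big[\mathrm{TV}(Q_\theta,Q_\theta^j)\,\big|\,\theta_j=b\big].$$

By the inequalities of Pinsker and Jensen, followed by (3) and (4),

$$T_b^2\le\frac1{2d\pi_b}\,\mathbb E\sum_{j\in S_b}\mathrm{KL}(Q_\theta\|Q_\theta^j)=O\Big(\frac{n\epsilon^2D^2}{d^2v^2}\Big)=O\Big(\frac{n\epsilon^2}{N^2}\Big).\qquad∎$$

## 8 Evaluations

We evaluate the bounds analytically for Gaussian updates. Fix $\sigma\in[0,1)$, $r>0$ and $\epsilon\le 1$, and let $d\to\infty$ with

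$$s=d^\sigma,\qquad P_0=\mathcal N(0,1),\qquad P_1=\mathcal N(a,1),\qquad a=\sqrt{2r\ln d},\qquad\delta=1/d .$$

**Theorem 6.** Let $q=(1-\sigma-r)^2/(4r)$. For both $J\ge1/3$ and exact recovery, the optimal number of users of a private padded protocol is $d^{\alpha+o(1)}$, with $\alpha$ as follows.

| Phase | Range | $\alpha$ | Attained by |
|---|---|---|---|
| I | $r\le\min\{\frac14,\frac{1-\sigma}3\}$ | $\frac12-r$ | Top-$k$, $k=d^{1-4r+o(1)}$ |
| II | $\frac14\le r\le(1-\sqrt\sigma)^2$ | $(1-\sqrt r)^2$ | Top-$k$, $k=d^{o(1)}$ |
| III | all other $r\le1-\sigma$ | $(\sigma+q)/2$ | Top-$k$, $k=d^{\sigma-q+o(1)}$ |
| IV | $1-\sigma<r<(1+\sqrt\sigma)^2$ | $(\sigma-q)/2$ | Pad-Bundle |
| V | all other $r$ | $0$ | Pad-Bundle |

Here Top-$k$ ranks by magnitude, as in SS-Topk. Under $\epsilon$-LDP, the optimal exponent is $2\alpha$ in phases I–III and $\sigma$ in phases IV–V.

*Proof.* Put $y_*=(1-\sigma+r)/(2\sqrt r)$. Then $(y_*-\sqrt r)^2=q$ and $1-y_*^2=\sigma-q$.

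*Upper bounds in phases I–III.* Apply Theorem 3 to the laws of $|x_j|$, whose likelihood ratio is increasing. Let $y=\min\{2\sqrt r,1,y_*\}$. Its three possible values correspond to phases I, II and III, and $y\ge\sqrt r$. For $A=\{|x_j|>y\sqrt{2\ln d}\}$, Gaussian tail estimates and $y\le y_*$ give

$$\Delta(A)=d^{-(y-\sqrt r)^2+o(1)},\qquad dP(A)=d^{1-y^2+o(1)} .$$

So $c(A)$ has exponent $(1-y^2)/2+(y-\sqrt r)^2=\alpha$. This expression decreases on $[\sqrt r,2\sqrt r]$, so $\alpha\le(1-r)/2$, and the second term in Theorem 3 is negligible.

*Lower bounds in phases I–III.* Let $\Lambda(z)=e^{az-a^2/2}$, and let $\mathbb E_1$ denote expectation over $z\sim P_1$. For $z\le a$ we have $\pi\Lambda\le1$, and hence $1-\eta\ge1/3$. Thus $m=s\,\mathbb E_1[1-\eta]\ge s/6$. Splitting the coordinates at any level $t$ gives

$$\frac D2\le\mathbb E\|\eta(x)\|_2\le\sqrt{s\,\mathbb E_1[\eta;z\le t]}+sP_1(z>t).\tag{5}$$

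For $\lambda\in[0,1]$ we have $\eta\le2(\pi\Lambda)^\lambda$ and $\mathbb E_1\Lambda^\lambda=d^{r\lambda(1+\lambda)}$. With $t=\infty$, this yields

$$N^2=\Omega\big(d^{\,\sigma+\lambda(1-\sigma)-r\lambda(1+\lambda)}\big).$$

In phase I take $\lambda=1$. In phase III take $\lambda=(1-\sigma-r)/(2r)$, which lies in $[0,1]$ because $\sqrt r\le y_*\le2\sqrt r$.

In phase II take $t=\sqrt{2\ln d}\in[a,2a]$. Then $P_1(z>t)\le d^{-\alpha}$ and

$$\mathbb E_1[\Lambda;z\le t]=e^{a^2}\Pr[\mathcal N(2a,1)\le t]\le d^{1-2\alpha}.$$

With $\eta\le2\pi\Lambda$, inequality (5) gives $D=O(sd^{-\alpha})$.

In all three phases $N=\Omega(d^\alpha)$, and Theorem 2 applies.

*Phases IV–V.* Here $r>1-\sigma$, so $0<y_*<\sqrt r$ and $q>0$. Up to constant factors, $m$ equals $d\int\min(\pi\,dP_1,dP_0)$. The two densities cross at $y_*\sqrt{2\ln d}$, so

$$m=d^{\sigma-q+o(1)}+d^{1-y_*^2+o(1)}=d^{\sigma-q+o(1)}.$$

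Theorem 4 gives the upper bound. Theorem 2 with $N\ge\sqrt{m/2}$ gives the lower bound.

*The local model.* In phases I–III, use Theorem 5 with the above bounds on $N$ and $c(A)$. In phases IV–V, use it with the second case of Lemma 5. ∎

The lower bounds also apply to estimating the mean update $a\theta$ with mean squared error at most $sa^2/8$. Thresholding such an estimate at $a/2$ makes at most $s/2$ mistakes in expectation, so $J\ge1/2$.

**Comparison with DP-FL.** One round of DP-FL clips each vector to some norm $R$, sums, and adds Gaussian noise of standard deviation at least $R/\epsilon$. Couple the cases $\theta_j=0$ and $\theta_j=1$ by adding $a$ to coordinate $j$ of every user. Except with probability $ne^{-\Omega(d)}$, all vectors have norm at least $\sqrt d/2$. On such vectors clipping is $(2R/\sqrt d)$-Lipschitz, so the sum moves by at most $2nRa/\sqrt d$. Hence

$$J\le 2na\epsilon/\sqrt d+ne^{-\Omega(d)},$$

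and DP-FL needs at least $d^{1/2-o(1)}$ users. For example, at $\sigma=r=1/2$, Pad-Topk needs only $d^{1/4+o(1)}$ users, and this is optimal. So in this model Top-$k$ beats the baseline of [1] by a polynomial factor.

**Comparison with the Best Curator.** A curator can use subsample-and-aggregate [23]. Average groups of $\lceil5/r\rceil$ users and threshold at $a/2$. Each group then recovers $\theta$ with probability at least $1-d^{-1/4}$. Pad the histogram of the group estimates by Lemma 1 with $\kappa=1$, and output its mode. This takes $d^{o(1)}$ users for every $r>0$.

Padded protocols match this exponent exactly when $r\ge(1+\sqrt\sigma)^2$. That is the known threshold for exact recovery from a single vector [22].

**Comparison with the Stated Guarantee of SS-Topk.** With $\beta=k/d$ and a constant budget per coordinate, [1] assigns SS-Topk the privacy level $\tilde O(\beta^{3/2}\sqrt{d/n_p})$ that it derives for random subsampling. Theorem 2 shows that this cannot hold for Top-$k$ selection.

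Take $\sigma=0$, $r=1/2$, $k=\lceil d^{0.6}\rceil$, $n=\lceil\ln^3d\rceil$ and $n_p=2n$. Clip values to $[-1,1]$ and use the Laplace randomizer. The stated bound would give $\epsilon=o(1)$ for every prefix of users. However, the selection cutoff is about $\sqrt{0.8\ln d}$, while $a=\sqrt{\ln d}$. A relevant coordinate is therefore selected and clipped to $1$ with probability $1-o(1)$. Reports on other coordinates, and blanket values, are symmetric about $0$. Thresholding the sums thus recovers $\theta$ with far fewer than the $d^{0.08}$ users that privacy requires.

## 9 Conclusion

For high-dimensional support recovery with independent coordinates, the ratio $N=m/D$ determines the cost of private padded protocols up to logarithmic factors. Until a single user can nearly solve the problem alone, no encoding improves on Top-$k$ selection by more than such factors. Two questions remain open. One is whether phase IV can be attained in one round with polynomially many dummies. The other is whether the lower bound extends to noisy aggregation that reuses the same users over many epochs.

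## 10 Related Works

**Lower Bounds in the Shuffle Model.** The closest work is that of Cheu and Ullman [2], from whom we take the user-by-user hybrid argument. They prove an $\Omega(\sqrt d/(\mu\epsilon))$ bound for selection among $\pm1$ coordinates with bias $\mu$. For those distributions with $\mu\le1/2$, our ratio is $N=\Theta(\sqrt d/\mu)$, the same rate. Their hybrid compares each planted distribution directly with one reference distribution. The midpoint $M$ is what lets us capture the joint dependence on sparsity and signal strength, as in phase III.

Zhang et al. [3] carry the weak-signal bound over to sparse regression and give a voting protocol for strong signals. Asi et al. [4] prove a $\sqrt d$ bound for Boolean selection under adaptive Gaussian aggregation, with users reused. Some restriction on the protocols is necessary, since general shuffle protocols can emulate a curator [24, 25].

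**Fingerprinting.** Bounding a correlation by privacy, as in the proof of Theorem 2, is the standard tracing step [13, 14]. The usual fingerprinting lemmas use a continuous prior. Lemma 3 uses a two-point prior and correlates each user with an intermediate state. Intermediate distributions also appear in private testing of two hypotheses [15].

**The Local Model.** Butucea, Dubois and Saumard [5] study non-interactive support recovery. Their lower bound for exact recovery has the local exponent $1-2r$ of phase I. Their positive results need $n\epsilon^2\gg d\log d$, and they ask whether interaction helps. For our prior, Theorem 5 shows that it saves at most a factor $O(\log^2d)$. Voting on locally selected coordinates is used in [19, 20]. Our proof borrows the transcript factorization used in [17] and the coordinatewise approach of [18], and our randomizer follows [16].

**Padding and Sparse Signals.** Dummies added by the shuffler are studied in [10, 11]. Pad-Bundle relies on histogram error that is independent of the domain size, as in [12]. The Gaussian calibration comes from the rare-and-weak signal literature [21, 22]. There, Donoho and Jin [21] found the threshold $\min\{2\sqrt r,y_*\}$ for non-private feature selection in classification.
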